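# LaunchRec: Two-Sided Fairness When Producers Care Who Sees Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** FairRec pairs envy-freeness up to one item (EF1) for customers with a maximin share (MMS) of exposure for producers. Exposure counts all customers alike, but a producer earns more from some than from others. We ask how much of their maximin share of *payoff* producers can be guaranteed, and we find the exact answer. Suppose that a product ranked higher by a customer always earns from her at least $\kappa$ times what a lower one earns. With $k$ recommendations per customer and envy of up to $c$ items, the optimal fraction is
$$\kappa+(1-\kappa)\frac ck,$$
up to the payoff from a single customer. In particular, some EF1 recommendation always gives every producer its proportional share of expected clicks, less at most one click. When payoff is a fixed function of relevance, the full share can always be combined with EF1 if and only if that function is nondecreasing.

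## 1 Introduction

A restaurant on a map service gains little from being shown to people who will never visit it. Nor does an artist gain from listeners who skip the song. What a recommendation is worth to a **producer** depends on which **customer** receives it.

Patro et al. [14] modelled two-sided fairness with $m$ customers and $n$ producers. Each customer receives $k$ distinct products and should be envy-free up to one item. Each producer should appear $\lfloor mk/n\rfloor$ times. That number is the maximin share of a producer who is indifferent between customers. Maximin shares are defined for all additive valuations, which raises a question: *does the pairing of EF1 with MMS survive when producers care who sees them?*

The difficulty is that payoff is not conserved. Exposures always sum to $mk$, so one producer's shortfall is another's surplus. Payoffs can fall short for all producers at once. We show that the worst case is governed by one number, the *alignment* $\kappa\in[0,1]$ between the two sides.

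**Contributions:**
(i) We construct recommendations that are envy-free up to $c$ items and give every producer a $\kappa+(1-\kappa)c/k$ fraction of its proportional share, up to one customer (§6, §7). Clicks and revenue get the full share with $c=1$.
(ii) We prove that this fraction is optimal for every $\kappa$, $c$ and $k$, even against the smaller MMS benchmark (§8).
(iii) We characterize the payoff curves for which the full share is compatible with EF1. Every other curve forces envy of $\Omega(k)$ items in the worst case (§8).

The construction uses Brouwer's theorem. We prove existence and do not claim a polynomial running time.

## 2 Background and Related Work

**Fairness in Recommendation:** FairRec [14] and its extended version [3] guarantee the exposure share for most producers. Both treat producers as indifferent between customers, a restriction also noted in [13]. Payan and Zick [15] showed that round robin can violate EF1 when products have several copies, so we do not rely on FairRec's customer guarantee.

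The closest producer-side work is by Saito and Joachims [18]. They replace exposure by impact, such as clicks, and ask that every item do at least as well as under a uniformly random ranking. Our proportional share is their benchmark under uniform attention. Their guarantees hold in expectation and do not address customer envy. Do et al. [8] observed that optimal policies under relevance-dependent exposure constraints can create customer envy. To our knowledge, no earlier result bounds the envy between realized slates by a constant number of items while giving every producer its share of clicks.

**Fair Allocation with Two-Sided Preferences:** Freeman et al. [10] study EF1 on both sides of a many-to-many matching, with positive results when the agents on each side share a ranking. Gollapudi et al. [11] treat repeated matchings with symmetric binary values. We allow arbitrary rankings and values, and seek a share guarantee on the producer side. Budish et al. [7] round a fractional matching while nearly preserving every agent's value for its own matches. This alone does not control envy. The EF1 algorithm of Biswas and Barman [2] for cardinality constraints exchanges bundles between customers, which preserves exposure but not payoff.

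Several of our tools are borrowed. Continuous consumption comes from Bogomolnaia and Moulin [4], and rounding it to obtain EF1 from Aziz et al. [1]. Our launch times play the role of pseudo-market prices [5, 12] and resemble the run-out times of Budish and Cantillon [6]. The impossibility proof uses Razborov's sunflower plucking [17]. The main new step is Lemma 7.3, which replaces the conservation of exposure.

## 3 Preliminaries

### 3.1 Notations

Let $U$ be the set of $m$ customers and $P$ the set of $n$ products, each identified with its producer. Fix integers $1\le c\le k<n$. A *recommendation* gives each customer $u$ a *slate* $R_u\subseteq P$ of exactly $k$ products. The *audience* of $p$ is $A_p=\{u:p\in R_u\}$. For a vector $z$ we write $z(S)=\sum_{i\in S}z_i$, and $t^+=\max(t,0)$.

### 3.2 Customer Utility

Customer $u$ has relevance scores $V_u(p)\ge0$, extended additively to sets. Fix a strict ranking $\succ_u$ by decreasing relevance, with ties broken in any way. A *top set* is an initial segment of this ranking. We use the following fact repeatedly.

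**(F)** A nonnegative function on $P$ that never increases down the ranking is a nonnegative combination of indicators of top sets.

### 3.3 Producer Payoff

Producer $p$ earns $W_p(u)\ge0$ from being shown to $u$. Its *payoff* is $W_p(A_p)=\sum_{u\in A_p}W_p(u)$. Let $\omega_p=\max_uW_p(u)$.

An important case is $W_p(u)=g(V_u(p))$ for a *payoff curve* $g\ge0$. The curve $g=1$ gives exposure. If relevance is a click probability, $g(v)=v$ gives expected clicks. The curve $g(v)=v(1-v)$ on $[0,1]$ models additional sales, when the keenest customers would have found the product anyway.

### 3.4 Alignment

For $\kappa\in[0,1]$, an instance is *$\kappa$-aligned* if, for every customer $u$,
$$p\succ_u q\quad\Longrightarrow\quad W_p(u)\ge\kappa\,W_q(u).$$
Every instance is $0$-aligned. For a curve $g$, let $\kappa(g)$ be the largest $\kappa\in[0,1]$ such that $g(v')\ge\kappa g(v)$ whenever $v\le v'$. Instances with this curve are $\kappa(g)$-aligned, and $\kappa(g)=1$ exactly when $g$ is nondecreasing.

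## 4 Need for Payoff-Aware Fairness

### 4.1 Equal Exposure Can Be Worth Almost Nothing

Split $n=2k$ products into equal halves $P_1$ and $P_2$. Half of the customers have relevance $1$ on $P_1$ and $0.9$ on $P_2$. The others have relevance $0$ on $P_1$ and a small $\varepsilon>0$ on $P_2$.

FairRec gives everyone her top $k$. There is no envy, and every product has exposure $m/2$. Yet a product in $P_2$ gets $\varepsilon m/2$ expected clicks, while random recommendations would give it more than $0.22m$.

### 4.2 Pitfalls of Simple Remedies

Showing one uniformly random slate to all customers creates no envy and treats producers fairly in expectation. But in every outcome, $n-k$ producers earn nothing.

The platform could instead give each customer her top $k-c$ products and reserve $c$ sponsored slots for producers. Envy is then at most $c$ items, but the reserved slots secure only a $c/k$ fraction of each share.

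### 4.3 Desiderata

**A. Producer Fairness:** Every producer should receive a guaranteed fraction of its share, measured by its own payoff.

**B. Customer Fairness:** No customer should envy another by more than $c$ items.

Both properties must hold for the recommendation that is actually shown.

## 5 Payoff-Aware Recommendation as Fair Allocation

### 5.1 Notions of Fairness

A recommendation is **EF$c$** if for all $u,w$ there is $X\subseteq R_w$ with $|X|\le c$ and $V_u(R_u)\ge V_u(R_w\setminus X)$. We will prove the stronger condition
$$|R_u\cap T|\ge|R_w\cap T|-c\qquad\text{for all }u,w\text{ and every top set }T\text{ of }u.\tag{1}$$
To deduce EF$c$, let $X$ be the $c$ products of $R_w$ that $u$ ranks highest. Then $|(R_w\setminus X)\cap T|=(|R_w\cap T|-c)^+\le|R_u\cap T|$, and (F) applies to $V_u$.

The **proportional share** and the **maximin share** [5] of producer $p$ are
$$\mathrm{PS}_p=\frac kn\,W_p(U),\qquad \mathrm{MMS}_p=\max_R\,\min_{q\in P}W_p(A_q),$$
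where the maximum ranges over all recommendations.

### 5.2 Comparing the Two Shares

Fix $p$ and number the customers so that $W_p(1)\ge\dots\ge W_p(m)$. Put $W_p(m+1)=0$. Suppose that a set $A$ contains at least $\lfloor\xi_1+\dots+\xi_i\rfloor$ of the first $i$ customers, for every $i$. Summation by parts gives
$$W_p(A)=\sum_{i=1}^m\big(W_p(i)-W_p(i+1)\big)\,|A\cap[i]|\ \ge\ \sum_uW_p(u)\xi_u-\omega_p.\tag{2}$$
If $W_p$ is $0/1$-valued, the hypothesis directly gives $W_p(A)\ge\lfloor\sum_uW_p(u)\xi_u\rfloor$.

Deal the products cyclically, $k$ to each customer in this order. Every audience then satisfies the hypothesis with $\xi_u=k/n$. Also, $\sum_qW_p(A_q)=kW_p(U)$ in every recommendation. Hence
$$\mathrm{PS}_p-\omega_p\le\mathrm{MMS}_p\le\mathrm{PS}_p.\tag{3}$$

### 5.3 From Fractional to Integral Allocations

A set family is *laminar* if any two members are disjoint or nested.

**Rounding theorem** (Budish, Che, Kojima and Milgrom [7]). *Let $\xi$ be a real vector on a finite set, and fix two laminar families on that set. There is a random integer vector with expectation $\xi$ whose sum over each member $S$ of either family is always $\lfloor\xi(S)\rfloor$ or $\lceil\xi(S)\rceil$.*

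## 6 LaunchRec: A Construction for Two-Sided Fairness

LaunchRec does not limit the number of copies of a product. Instead, product $p$ has a *launch time* $r_p\in[0,k]$, from which it is available to everyone. Customers fill their slates continuously, so an early launch helps a product that would otherwise be overlooked.

> **Algorithm 1: Greedy-Fill$(\succ,h,r,a,b)$**
>
> Start with $z=0$. Call $p$ *full* when $z_p=h_p$. At each time $t\in[a,b)$, increase $z_p$ at unit rate for the $\succ$-best product that has $r_p\le t$ and is not full. Stay idle if there is no such product. Return $z$.

The product being consumed changes only at a launch or when a product fills up, so there are finitely many changes.

In the **first phase**, the platform chooses what all customers consume. In the **second phase**, each customer follows her own ranking.

> **Algorithm 2: LaunchRec**
>
> 1. Set $\alpha=\kappa+(1-\kappa)c/k$, and $\rho_p=\alpha k/n$ for every $p$. Fix any order $\succ_0$ on $P$.
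> 2. Choose the launch times $r$ given by Lemma 7.4.
> 3. **First phase.** Let $y=\text{Greedy-Fill}(\succ_0,\rho,r,0,c)$.
> 4. **Second phase.** For $b\ge c$, let $z_u^b=\text{Greedy-Fill}(\succ_u,\mathbf 1-y,r,c,b)$. Stop at a time $H\ge k$ with $y(P)+z_u^H(P)=k$ for all $u$.
> 5. **Rounding.** Create variables $(u,p,1)$ with value $y_p$ and $(u,p,2)$ with value $z^H_{up}$. Apply the rounding theorem with the two families below. Put $p$ in $R_u$ if one of its two variables is rounded to $1$.

The *customer family* contains, for each $u$:

- the set of all her variables;
- the sets $\{(u,p,2):r_p\ge t\}$ for $t\ge0$.

The *producer family* contains:

- all singletons, and all pairs $\{(u,p,1),(u,p,2)\}$;
- for each $p$ and $i$, the variables of $p$ that belong to its first $i$ customers, in a fixed order of nonincreasing $W_p$.

Both families are laminar. Each pair has value at most $1$, and each customer's total is $k$. Every outcome therefore gives each customer exactly $k$ distinct products.

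## 7 Theoretical Guarantees

We first record three properties of the subroutine. The main theorem then follows from four lemmas.

**Proposition 7.1.** *Let $z=\text{Greedy-Fill}(\succ,h,r,a,b)$. For $T\subseteq P$ and $t\in[a,b]$, write $T[t]=\{p\in T:\max(r_p,a)\ge t\}$.*

*(P1) For every top set $T$ there is $t\in[a,b]$ such that all products in $T\setminus T[t]$ are full and $z(T[t])=b-t$.*

*(P2) For every set $T$,*
$$z(T)\le\min_{S\subseteq T}\Big[h(T\setminus S)+\big(b-\max(a,\min_{p\in S}r_p)\big)^+\Big],$$
*where $\min\emptyset=\infty$. Equality holds for top sets.*

*(P3) The output is continuous in $(h,r,b)$, and the total $z(P)$ does not depend on $\succ$.*

*Proof.* For (P1), let $t\in[a,b]$ be the earliest time such that products of $T$ are consumed throughout $[t,b)$. If $t=a$, then $T[t]=T$ and we are done. Otherwise, no product of $T$ is consumed just before $t$, so those with $r_p<t$ are already full. All consumption in $[t,b)$ thus goes to $T[t]$, and these products received nothing earlier.

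The inequality in (P2) holds because $T\setminus S$ is limited by its capacities and $S$ by the time available to it. For a top set, the choice $S=T[t]$ from (P1) gives equality.

For (P3), each $z_p$ is the difference of the values of $z$ on two consecutive top sets. These values are continuous by (P2). Finally, $P$ is a top set of every ranking. ∎

By (P3), the total $y(P)+z_u^b(P)$ is continuous in $b$ and the same for all customers. It is at most $k$ at $b=k$ and eventually equals $n$. So the time $H$ in step 4 exists.

**Theorem 7.2.** *For every $\kappa$-aligned instance, with $\alpha=\kappa+(1-\kappa)c/k$, LaunchRec yields a lottery over recommendations with the following properties.*

1. *Every outcome satisfies (1), and hence is EF$c$.*
2. *In every outcome, every producer earns at least $\alpha\,\mathrm{PS}_p-\omega_p$. If $W_p$ is $0/1$-valued, producer $p$ earns at least $\lfloor\alpha\,\mathrm{PS}_p\rfloor$.*
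3. *In expectation, no customer envies another, and every producer earns at least $\alpha\,\mathrm{PS}_p$.*

*Proof.* Lemmas 7.3 and 7.4 supply the launch times. Lemma 7.5 proves the claims about customers, and Lemma 7.6 those about producers. ∎

For arbitrary launch times $r$, define $y$ and $z^b_u$ as in steps 3 and 4. Let $x_u(r)=y+z_u^k$ be what $u$ has consumed by time $k$. The first lemma finds a group of early products that collectively earn their due from *every* customer.

**Lemma 7.3.** *For every $r\in[0,k]^n$ there is a set $J\supseteq\{p:r_p=0\}$ such that, for all $u$,*
$$\sum_{p\in J}W_p(u)\,x_{up}(r)\ \ge\ \sum_{p\in J}W_p(u)\,\rho_p.$$

*Proof.* We credit first-phase time at rate $1$ and second-phase time at rate $\kappa$. Put
$$\psi(t)=\min(t,c)+\kappa(t-c)^+,$$
so that $\psi(k)=\alpha k=\rho(P)$. Write $P_{\le t}=\{p:r_p\le t\}$, and define $P_{<t}$ similarly.

Let $\theta$ be the least $t\in[0,k]$ with $\rho(P_{\le t})\le\psi(t)$. It exists because $t=k$ qualifies and both sides are right-continuous. Set $J=P_{\le\theta}$. For $t<\theta$ we have $\rho(P_{\le t})>\psi(t)$. Taking left limits gives
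$$\rho(P_{<t})\ge\psi(t)\quad(0\le t\le\theta),\qquad\text{and hence}\qquad\rho(J)=\psi(\theta).\tag{4}$$

The first phase is not idle at any time $t<\min(\theta,c)$. If it were, all launched products would be full, giving $\rho(P_{\le t})\le t=\psi(t)$.

*Case $\theta\le c$.* By time $\theta$, the first phase has consumed $\theta=\rho(J)$, all of it within $J$. Its capacities are $\rho$, so $y=\rho$ on $J$, and the claim follows.

*Case $\theta>c$.* Now $y(J)=c$. Let $d=\rho-y\ge0$ on $J$, and $d=0$ elsewhere. In the notation of Proposition 7.1 with $a=c$, we claim that
$$d(J[t])\le\kappa(\theta-t)\qquad(c\le t\le\theta).\tag{5}$$
For $t=c$, this follows from $d(J)=\psi(\theta)-c$. For $t>c$, (4) gives $d(J[t])\le\rho(J)-\rho(P_{<t})\le\psi(\theta)-\psi(t)=\kappa(\theta-t)$.

Fix $u$ and let $z=z_u^\theta$. This vector is supported on $J$, and $z\le z_u^k$. Let $o=\min(z,d)$, coordinatewise. Then $d-o$ records the deficits and $z-o$ the surpluses.

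Take a top set $T$ of $u$. Apply (P1) on $[c,\theta]$ to obtain $t$, and put $S=T[t]$. On $T\setminus S$ we have $z_p=1-y_p\ge d_p$, so there is no deficit. On $S$, (5) gives $d(S)\le\kappa(\theta-t)=\kappa z(S)$. Since $\kappa\le1$,
$$(d-o)(T)=(d-o)(S)\le\kappa\,(z-o)(S)\le\kappa\,(z-o)(T).\tag{6}$$

Define $M_p=\max\{W_q(u):q\preceq_up\}$. This function never increases down $u$'s ranking, and alignment gives $\kappa M_p\le W_p(u)\le M_p$. By (F) and (6),
$$\sum_pW_p(u)(d_p-o_p)\le\sum_pM_p(d_p-o_p)\le\kappa\sum_pM_p(z_p-o_p)\le\sum_pW_p(u)(z_p-o_p).$$
Add $\sum_{p\in J}W_p(u)(o_p+y_p)$ to both ends, and use $y+z\le x_u(r)$. ∎

**Lemma 7.4.** *There are launch times $r\in[0,k]^n$ with $\sum_uW_p(u)\,x_{up}(r)=\alpha\,\mathrm{PS}_p$ for every $p$.*

*Proof.* Let $e_p(r)=\sum_uW_p(u)(x_{up}(r)-\rho_p)$. We need $e(r)=0$. By (P3), $e$ is continuous. By Brouwer's theorem, the map of $[0,k]^n$ to itself with coordinates
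$$r\longmapsto\min\big\{k,\ (r_p+e_p(r))^+\big\}$$
has a fixed point $r$.

If $e_p(r)>0$, then $r_p=k$. Nobody has then consumed $p$ by time $k$, so $e_p(r)\le0$, a contradiction. Thus $e_p(r)\le0$ for all $p$.

If $e_p(r)<0$, then $r_p=0$, so $p$ belongs to the set $J$ of Lemma 7.3. It follows that $\sum_{q\in J}e_q(r)<0$. Summing that lemma over the customers gives $\sum_{q\in J}e_q(r)\ge0$, again a contradiction. ∎

One might expect the first phase to cost $c$ items of envy and the rounding to cost one more. The next proof shows that these costs do not add up.

**Lemma 7.5.** *Every outcome satisfies (1), and there is no envy in expectation.*

*Proof.* Fix $u$, $w$ and a top set $T$ of $u$.

Suppose first that $z_u^H$ is supported on $T$. Its total is $k-y(P)\ge k-c$. Rounding preserves this integer lower bound and keeps zero variables at zero. Hence $|R_u\cap T|\ge k-c\ge|R_w\cap T|-c$.

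Otherwise, let $t>c$ be the end of the last interval in which $u$ consumes a product outside $T$. Put $Q=\{p:r_p\ge t\}$. Let $B$ be the total amount a customer consumes during $[t,H]$. By (P3), it is the same for all customers. We make three observations.

- Each product in $T\setminus Q$ was available while $u$ consumed a worse product just before $t$. It was therefore full, so $y_p+z^H_{up}=1$ and $p\in R_u$.
- Products in $Q$ receive nothing before $t$. Thus $y$ vanishes on $Q$, and $z_w^H(Q)\le B$.
- After $t$, customer $u$ consumes only products of $T\cap Q$. Thus $z_u^H(Q)=B$, and $z_u^H$ vanishes on $Q\setminus T$.

The customer family contains each customer's second-phase variables on $Q$. Consequently,
$$|R_u\cap T|\ge|T\setminus Q|+\lfloor B\rfloor,\qquad|R_w\cap T|\le|T\setminus Q|+\lceil B\rceil.$$
The two bounds differ by at most $1\le c$, which proves (1).

Finally, (P2) gives $z_u^H(T)\ge z_w^H(T)$. The vector $y$ is common to both customers, so (F) shows that $u$ does not envy $w$ in expectation. ∎

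**Lemma 7.6.** *The producer guarantees of Theorem 7.2 hold.*

*Proof.* Fix $p$. It is shown to $u$ with probability $\xi_u=y_p+z^H_{up}\ge x_{up}(r)$. By Lemma 7.4, its expected payoff $\sum_uW_p(u)\xi_u$ is at least $\alpha\,\mathrm{PS}_p$. The producer family ensures that $A_p$ always satisfies the hypothesis of (2). Both bounds in part 2 of the theorem now follow from §5.2. ∎

Multiplying $W_p$ by a positive constant does not affect these guarantees. It therefore suffices that the instance be aligned after such a rescaling.

**Corollary 7.7.** *Let $W_p(u)=\pi_p\,a_u\,g(V_u(p))$, where $g$ is nondecreasing, $\pi_p>0$ is a profit margin and $a_u\ge0$ is an activity level. Some EF1 recommendation gives every producer at least $\mathrm{PS}_p-\omega_p$. Every producer with $0/1$-valued payoffs receives its full maximin share.*

*Proof.* After dividing by $\pi_p$, the instance is $1$-aligned. Apply Theorem 7.2 with $c=1$. For $0/1$-valued payoffs, $\mathrm{MMS}_p$ is an integer, so it is at most $\lfloor\mathrm{PS}_p\rfloor$ by (3). ∎

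For expected clicks, $\omega_p\le1$. Some loss is unavoidable here, even against MMS. When $k=1$, the problem is that of dividing the customers among producers with arbitrary additive valuations, and MMS allocations need not exist [16].

## 8 Worst-Case Evaluation

We now show that no method guarantees a larger fraction, even when single customers are negligible.

**Theorem 8.1.** *Let $\kappa\in[0,1]$, $1\le c\le k$ and $\varepsilon>0$. There is a $\kappa$-aligned instance with $0/1$ relevance scores, and with $\omega_p\le\varepsilon\,\mathrm{MMS}_p$ for all $p$, in which every EF$c$ recommendation gives some producer less than*
$$\Big(\kappa+(1-\kappa)\frac ck+\varepsilon\Big)\mathrm{MMS}_p.$$

*Proof.* Use Lemma 8.2 below with $\gamma=\kappa$, and let $V_u$ be the indicator of $L_u$. The instance is $\kappa$-aligned, and EF$c$ implies (7) with $j=c$. ∎

**Lemma 8.2.** *Let $\gamma\in[0,1]$, $k\ge1$ and $\varepsilon>0$. There are sets $U$, $P$ and liked sets $L_u\subseteq P$ with the following properties. Put $W_p(u)=\gamma$ for $p\in L_u$, and $W_p(u)=1$ otherwise. Then $\mathrm{MMS}_p\ge1/\varepsilon$ for all $p$. Moreover, for any real $j\in[0,k]$, every recommendation with*
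$$|R_u\cap L_u|\ge|R_w\cap L_u|-j\qquad\text{for all }u,w\tag{7}$$
*gives some producer less than $(\gamma+(1-\gamma)j/k+\varepsilon)\,\mathrm{MMS}_p$.*

*Proof.* **The instance.** Fix an integer $D>1+1/\varepsilon$. Let $N$ be a large integer, and set $n=N^{k+1}$, $U=[D]^n$ and $L_u=\{p:u_p=1\}$. A uniformly random customer likes each product independently with probability $1/D$. By (3),
$$\mathrm{MMS}_p\ge\Big(1-\frac1D\Big)\frac{mk}n-1.\tag{8}$$
Since $m=D^n$, this tends to infinity with $N$.

**Compressing the slates.** Fix a recommendation satisfying (7). We will find a small set $Y$ of products outside which almost every customer receives at most $j$ products she does not like.

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the *kernel*. Removing the kernel leaves disjoint *petals*. By the Erdős–Rado lemma [9], any family of more than $i!(N-1)^i$ sets of size $i$ contains a sunflower with $N$ members.

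Start with the family $\mathcal F$ of distinct slates in use. While $\mathcal F$ contains a sunflower of $N$ sets of equal size, replace these sets by their kernel. At each replacement, mark every customer for whom no petal is contained in $L_u$. Two invariants hold:

(a) Every slate contains a member of $\mathcal F$.

(b) For every unmarked $u$ and every $K\in\mathcal F$, some slate $R_w\supseteq K$ has $R_w\setminus K\subseteq L_u$.

Both hold initially, and (a) survives a replacement because the kernel lies in each deleted set. For (b), let $K$ be the new kernel. An unmarked $u$ likes the whole petal $K'\setminus K$ of some deleted set $K'$. The slate that witnessed (b) for $K'$ then witnesses it for $K$.

The petals are disjoint, so one replacement marks at most a $(1-D^{-k})^N$ fraction of the customers. Each replacement shrinks $\mathcal F$, so there are at most $n^k$ of them. The marked fraction is thus at most
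$$\sigma=n^k(1-D^{-k})^N,$$
which tends to $0$ as $N$ grows.

At the end, the Erdős–Rado lemma gives $|\mathcal F|\le(k+1)!\,N^k$. The union $Y$ of the members of $\mathcal F$ therefore has size at most $k\,(k+1)!\,N^k=o(n)$.

**Counting payoffs outside $Y$.** Let $u$ be unmarked. Choose $K\subseteq R_u$ by (a), and then $R_w$ by (b). Both slates have size $k$, so
$$|R_w\cap L_u|-|R_u\cap L_u|=|(R_u\setminus K)\setminus L_u|.$$
By (7), at most $j$ products of $R_u\setminus Y$ lie outside $L_u$. Put $\lambda=\gamma+(1-\gamma)j/k\le1$. Customer $u$ then yields at most $\lambda k$ in total to the producers outside $Y$. A marked customer yields at most $k$. Hence some producer outside $Y$ earns at most
$$\frac{(\lambda+\sigma)\,mk}{n-|Y|}.$$
By (8), this is at most $\big(\lambda+\frac1{D-1}+o(1)\big)\mathrm{MMS}_p$. The error term is uniform over $j$ and over recommendations. Since $1/(D-1)<\varepsilon$, a large $N$ completes the proof. ∎

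For $\kappa=0$, Theorem 8.1 says that the sponsored slots of §4.2 are optimal in the worst case. The same instances settle the question for each payoff curve.

**Corollary 8.3.** *Let $g$ be a payoff curve.*

1. *Every instance with curve $g$ has an EF1 recommendation that gives each producer at least $\kappa(g)\,\mathrm{MMS}_p-\omega_p$.*
2. *If $\kappa(g)<\beta\le1$, there is $\delta>0$ with the following property. For every $k$, some instance with curve $g$ has no EF$c$ recommendation with $c\le\delta k$ that gives each producer at least $\beta\,\mathrm{MMS}_p-\omega_p$.*

*In particular, EF1 and MMS up to one customer are always compatible if and only if $g$ is nondecreasing.*

*Proof.* Part 1 follows from Theorem 7.2 and (3).

For part 2, choose $v<v'$ with $g(v)>0$ and $\gamma=g(v')/g(v)<\beta$. Scale the payoffs so that $g(v)=1$. Set $\varepsilon=(\beta-\gamma)/3$ and $\delta=\varepsilon(v'-v)/v'$. In the instance of Lemma 8.2, give liked products relevance $v'$ and all others relevance $v$.

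Removing $c$ products lowers a slate's value by at most $cv'$. Hence EF$c$ implies
$$(v'-v)\big(|R_w\cap L_u|-|R_u\cap L_u|\big)\le cv'.$$
For $c\le\delta k$, this gives (7) with $j=\varepsilon k$. Some producer then earns less than
$$(\gamma+2\varepsilon)\,\mathrm{MMS}_p=(\beta-\varepsilon)\,\mathrm{MMS}_p\le\beta\,\mathrm{MMS}_p-\omega_p.\qquad∎$$

## 9 Conclusion

The pairing of EF1 with MMS extends from exposure to clicks, revenue and every payoff that increases with relevance, up to one customer. For general payoffs, the best guarantee is $\kappa+(1-\kappa)c/k$: each item of permitted envy secures a full slot for producers, and each remaining slot secures a $\kappa$ fraction of one.

Three questions remain open. We do not know whether such recommendations can be found in polynomial time. Our hard instances have catalogues that are very large compared with $k$, and smaller ones may allow better fractions. Finally, we guarantee one payoff measure at a time, and do not know whether full shares of both exposure and clicks are compatible with EF1.
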